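# Exponential convergence of the natural gradient flow on singular models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast convergence of the natural gradient method is usually proved under a rank condition or a local error bound, both of which fail at the singularities of neural networks. We show that the damped natural gradient flow needs neither. For every analytic model, and more generally every smooth model definable in an o-minimal structure, the angle between the residual and the damped tangent space satisfies an integral inequality whose constant does not depend on the data. This gives a Polyak–Łojasiewicz inequality in the Fisher metric, with the optimal constant. Near every zero-residual solution, the residual follows an asymptotically straight line at rate $e^{-t}$ and the parameters converge. For analytic models with $n$ parameters, one batch of $2n+1$ samples gives the same behavior on the whole input domain. For almost all labels, the loss and the outputs converge exponentially along every bounded trajectory, even when the residual does not vanish. The square of the residual norm is the only power-law damping for which the local result holds on all models. The exponential rate is specific to continuous time: explicit steps with a ratio test can be sublinear for every damping sequence.**

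***Index Terms*—Fisher information matrix, natural gradient flow, singular models, adaptive regularization, Polyak–Łojasiewicz inequality**

## I. Introduction

Given data $(x_i,y_i)\in\mathbb R^{n_x}\times\mathbb R^m$ and a model $f(x,\theta)$, we study

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1{2N}\sum_{i=1}^N\|f(x_i,\theta)-y_i\|^2=\frac12\|G(\theta)\|^2. \tag{1}$$

Here $G=\Phi-y\in\mathbb R^M$ with $M=mN$. The vectors $\Phi(\theta)$ and $y$ stack the outputs and the labels, each divided by $\sqrt N$. With $J$ the Jacobian of $\Phi$, the gradient is $g=J^\top G$ and the Fisher information matrix (FIM) of the Gaussian likelihood is $F=J^\top J$. Other losses are treated in Section IV. The small-step limit of the regularized natural gradient method (NGM) is the flow

$$\dot\theta=-\big(F(\theta)+\lambda(\theta)I\big)^{-1}g(\theta). \tag{2}$$

If $J$ has full row rank and $\lambda\downarrow0$, then $G(\theta(t))=e^{-t}G(\theta(0))$, whatever the parametrization. Neural networks, however, are singular models. When hidden units merge or vanish, the rank of $F$ drops and the solution set need not be a manifold. We ask whether the behavior of the natural gradient survives in this situation.

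### A. Literature review

Our starting point is the work of Wu, Hu, Zhang and Wen [1], who take $\lambda$ proportional to $\|G\|$. They prove almost sure global convergence without a rate. They also prove local quadratic convergence under three hypotheses: a vanishing residual, a local error bound, and a sampling error in the FIM of order $\|G\|^2$. The error bound goes back to the Levenberg–Marquardt literature, where $\lambda=\|G\|^2$ is due to [2] and every $\lambda=\|G\|^\alpha$ with $\alpha\in[1,2]$ gives a quadratic rate [3]. For $C^2$ objectives, this bound forces the solution set to be a manifold with nondegenerate normal Hessian [4]. It therefore excludes the singularities described in [5].

Amari, who introduced the natural gradient [6], and his collaborators have argued that it is not slowed down by these singularities. They established this for particular perceptron models [7]–[9]. Exponential rates for more general networks have been obtained under nondegeneracy or overparameterization conditions [10], [11]. Beyond the error bound, superlinear rates are known for a limited range of Hölder exponents [12], [13]. A nearly linear rate is known under fourth-order growth [14], and a linear rate under an assumed alignment of the residual with the Jacobian [15]. Isolated singular roots can also be computed by homotopy endgames [16], [17], which are algorithms of a different kind. Small-batch NGMs are studied in [18], with rates for linearized models. We know of no earlier exponential rate for (2) that covers arbitrary singularities.

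Our tools come from tame geometry. Following a curve of worst points across the level sets is Kurdyka's technique [19]; see also [20]. The asymptotic tangency of secants that underlies our angle estimate is in the spirit of Whitney [21] and Bochnak–Łojasiewicz [22]. Our genericity lemma is related to [23] and to Thom stratifications [24]. The sampling lemma combines Sontag's dimension count [25] with finite generation of ideals, as used in [5].

### B. Contribution

For the flow, we remove each of the three hypotheses of [1].

- **No error bound.** Theorem 1 bounds the total misalignment between the residual and the model, over all loss levels, by a constant independent of the data. It yields a global estimate containing no condition number (Theorem 2). Near any zero-residual solution it yields
$$G(\theta(t))=e^{-t}\big(G(\theta_0)+o(\|G(\theta_0)\|)\big)\quad\text{uniformly in }t\ge0,$$
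together with convergence of $\theta(t)$ (Theorem 4).
- **No vanishing residual.** For almost all labels, a Polyak–Łojasiewicz (PL) inequality holds in the damped Fisher metric at every critical level, including degenerate saddles. The loss and the outputs then converge exponentially along every bounded trajectory (Theorem 3).
- **No growing batch.** For analytic models with noiseless labels, a single batch of $2n+1$ samples controls the population residual and FIM uniformly in $\theta$ (Theorem 5).

Section V shows that the damping exponent must equal two and that exceptional labels exist. It also gives upper and lower bounds for the discrete NGM.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho=\|G\|$, and $u=G/\rho$. The set $\Omega$ is the closed ball of an arbitrary radius $R>1$ about the origin of $\mathbb R^n$. The constant $\sigma>0$ is arbitrary.

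**Organization.** Section II introduces the residual angle and the class of models. Sections III and IV contain the global and the local analysis. Section V examines the limits of the results.

## II. Relations between the residual, the FIM, and the damping

### A. The residual angle

For $\lambda>0$, put

$$d_\lambda=-(F+\lambda I)^{-1}g,\qquad \Delta_\lambda=g^\top(F+\lambda I)^{-1}g.$$

Thus $\Delta_\lambda/2$ is the decrease predicted by the quadratic model of the NGM. As functions of $\lambda$, the quantity $\Delta_\lambda$ is nonincreasing and $\lambda\Delta_\lambda$ is nondecreasing. The Cauchy–Schwarz inequality and completion of the square give

$$(g^\top v)^2\le\Delta_\lambda\big(\|Jv\|^2+\lambda\|v\|^2\big)\quad\text{for all }v, \tag{3}$$

$$\rho^2-\Delta_\lambda=\min_v\ \big\{\|G+Jv\|^2+\lambda\|v\|^2\big\}, \tag{4}$$

and the minimum is attained at $d_\lambda$. When $\rho>0$, define $\varphi_\lambda\in[0,\pi/2]$ by

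$$\cos^2\varphi_\lambda=\Delta_\lambda/\rho^2.$$

This is the angle between $(G,0)$ and the subspace $\{(Jv,\sqrt\lambda v):v\in\mathbb R^n\}$. It is nondecreasing in $\lambda$.

We consider two damping rules:

$$\text{(R1)}\quad\lambda=\sigma\rho^2,\qquad\qquad\text{(R2)}\quad\lambda=\sigma\Delta_\lambda.$$

If $g\ne0$, the scalar equation (R2) has a unique positive solution. By the implicit function theorem, it depends smoothly on $(J,G)$. Both rules satisfy

$$\sigma\Delta_\lambda\le\lambda\le\sigma\rho^2. \tag{5}$$

**Lemma 1.** *Along (2), with any positive damping and $\varphi=\varphi_\lambda$,*

$$\dot h=-\Delta_\lambda,\qquad \frac{\mathrm d}{\mathrm dt}\log\rho=-\cos^2\varphi,\qquad \|\dot u\|\le\sin\varphi\cos\varphi. \tag{6}$$

*Moreover, $\|\dot\Phi\|^2\le\Delta_\lambda$. Under (5), $\|\dot\theta\|\le\sigma^{-1/2}$.*

*Proof.* With $d=d_\lambda$, we have $\|Jd\|^2+\lambda\|d\|^2=-g^\top d=\Delta_\lambda$. This gives the two identities and the last two bounds. The component of $Jd$ along $u$ is $-\Delta_\lambda/\rho$, and its orthogonal component is $\rho\dot u$. Hence

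$$\rho^2\|\dot u\|^2\le\Delta_\lambda-\Delta_\lambda^2/\rho^2=\rho^2\cos^2\varphi\sin^2\varphi.\qquad\square$$

### B. Definable models

**Assumption 1.** *The map $f(x,\cdot)$ has a locally Lipschitz Jacobian. The restrictions of $f$ to closed balls are definable in one o-minimal structure on the real field. The inputs lie in a fixed closed ball $X$.*

Every real-analytic $f$ qualifies, with the structure $\mathbb R_{\rm an}$ of globally subanalytic sets. This includes networks of any width and depth with polynomial, tanh, softplus or GELU activations. Sets and maps obtained from definable ones by first-order formulas are definable. We use the following standard facts [26].

- **(O1)** A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded. In particular, one-sided limits exist in $[-\infty,\infty]$, and bounded definable curves have finite length.
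- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Definable sets and maps admit finite $C^1$ cell decompositions. A definable set has finitely many components, each connected by piecewise $C^1$ definable paths.
- **(O4)** Closure preserves dimension, and definable images do not increase it. A family with a $k$-dimensional base and fibers of dimension at most $l$ has dimension at most $k+l$. A definable set with empty interior has lower dimension and measure zero.
- **(O5)** A function definable in $\mathbb R_{\rm an}$ that tends to $0$ as $r\downarrow0$ is $O(r^\beta)$ for some $\beta>0$.

By (O1) and (O2), if a nonnegative definable function on a bounded set has infimum zero, then it tends to zero along a convergent definable $C^1$ curve $\gamma(t)$ as $t\downarrow0$. We refer to this as curve selection.

Under (R1) or (R2), the field in (2) is bounded and locally Lipschitz on $\{g\ne0\}$. A trajectory therefore exists for all time or reaches a stationary point in finite time. In the latter case we extend it as a constant.

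## III. Global convergence of the natural gradient flow

### A. An inequality that is uniform in the data

For $r>0$, measure the worst misalignment on the level $\rho=r$ by

$$\omega(r)=\max\{\tan\varphi_{\sigma r^2}(\theta):\ \theta\in\Omega,\ \rho(\theta)=r\}\in[0,\infty].$$

Set $\omega(r)=0$ if the level is empty.

**Theorem 1.** *Suppose that Assumption 1 holds. There is a constant $C_*=C_*(f,N,X,R,\sigma)$ such that, for all inputs in $X$ and all labels,*

$$\int_0^\infty\omega(r)\,\frac{\mathrm dr}{r}\le C_*. \tag{7}$$

*Proof.* On each nonempty level choose a point $\gamma(r)$ that maximizes the angle. By (O2), the choice can be made definably in $r$ and the data jointly. Put $u(r)=G(\gamma(r))/r$.

Except at finitely many values of $r$, both curves are differentiable. Differentiating $h(\gamma(r))=r^2/2$, $G(\gamma(r))=ru(r)$ and $\|u(r)\|=1$ gives

$$g^\top\gamma'=r,\qquad J\gamma'=u+ru',\qquad u^\top u'=0.$$

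Apply (3) with $v=\gamma'$ and $\lambda=\sigma r^2$:

$$r^2\le r^2\cos^2\varphi_{\sigma r^2}\,\big(1+r^2\|u'\|^2+\sigma r^2\|\gamma'\|^2\big).$$

It follows that

$$\frac{\omega(r)}{r}\le\|u'(r)\|+\sqrt\sigma\,\|\gamma'(r)\|. \tag{8}$$

By (O1), every coordinate of $u$ and of $\gamma$ has at most $P$ monotone pieces, with $P$ independent of the data. These coordinates lie in $[-1,1]$ and $[-R,R]$, respectively. Integrating (8) proves (7) with $C_*=2P(M+nR\sqrt\sigma)$. □

**Corollary 1.** *For fixed data, $\omega(r)\to0$ as $r\downarrow0$. If $f$ is analytic, then $\omega(r)=O(r^\beta)$ for some $\beta>0$. For all $\theta\in\Omega$ and $0<\lambda\le\sigma\rho^2$,*

$$\frac{2h}{1+\omega(\rho)^2}\ \le\ g^\top(F+\lambda I)^{-1}g\ \le\ 2h. \tag{9}$$

*Proof.* The limit of $\omega$ exists by (O1), and it is zero by (7). The power bound is (O5). Inequality (9) follows from the definition of $\omega$ and the monotonicity of $\varphi_\lambda$. □

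The Euclidean Łojasiewicz exponent of $h$ can be arbitrarily close to $1$. By (9), its exponent in the damped Fisher metric is always $1/2$ at zero loss, and the PL constant tends to the largest possible value.

**Remark 1.** If $f$ is definable on its whole domain, the proof allows $X=\mathbb R^{n_x}$. This covers the activations listed above [27]. If $f$ is polynomial in $\theta$, then $C_*$ can also be chosen independently of $N$. Indeed, $G=A\,\mathsf m(\theta)$ for a vector of monomials $\mathsf m$, and replacing $A$ by the square matrix $(A^\top A)^{1/2}$ leaves $\rho$, $g$ and $F$ unchanged. Taking the entries of this matrix as the parameters of the family, we find that $C_*$ depends only on $n$, the degree, $R$ and $\sigma$.

**Theorem 2.** *Suppose that Assumption 1 holds and use (R1) or (R2). If $\theta(t)\in\Omega$ and $\cos\varphi\ge\delta>0$ on $[0,T]$, then*

$$e^{-T}\le\frac{\rho(T)}{\rho(0)}\le e^{-T+C_*/\delta},\qquad\int_0^T\|\dot u\|\,\mathrm dt\le C_*. \tag{10}$$

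*Proof.* By (5), $\tan\varphi\le\omega(\rho)$. Substituting $r=\rho(t)$ and using (6), we obtain

$$\int_0^T\sin\varphi\cos\varphi\,\mathrm dt=\int_{\rho(T)}^{\rho(0)}\tan\varphi\,\frac{\mathrm dr}r\le C_*.$$

This proves the second claim. The first follows from

$$0\le T+\log\frac{\rho(T)}{\rho(0)}=\int_0^T\sin^2\varphi\,\mathrm dt\le\frac1\delta\int_0^T\sin\varphi\cos\varphi\,\mathrm dt.\qquad\square$$

Thus, within time $\log(1/\epsilon)+C_*/\delta$, a trajectory in $\Omega$ either reduces the residual by the factor $\epsilon$ or meets a point where the predicted decrease is less than $\delta^2h$. This time bound does not involve the conditioning of the data.

### B. Nonzero residuals

We now fix the inputs and regard $y\in\mathbb R^M$ as a parameter. Let

$$\mathcal V(y)=\{h(\theta;y):\ \theta\in\Omega,\ g(\theta;y)=0\}.$$

This set is finite by (O3), since $h$ is constant along paths of stationary points. Put

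$$\chi(\theta)=\min\{1,\operatorname{dist}(h(\theta),\mathcal V(y))\},$$

with $\chi=1$ if $\mathcal V(y)$ is empty.

The argument has three steps. We first bound the gap in the loss by the gradient. Differentiating with respect to the labels then bounds the error in the outputs by the gradient. Finally, this error bound and (3) give the PL inequality. The first step is a form of the inequality in [22].

**Lemma 2.** *If $\mathcal V(y)\ne\emptyset$, there is $C(y)$ such that $\operatorname{dist}(h,\mathcal V(y))\le C(y)\|g\|$ on $\Omega$.*

*Proof.* Otherwise, curve selection gives a curve $\gamma$ on which the distance is positive and $\|g\|/\operatorname{dist}(h,\mathcal V(y))\to0$. Then $g\to0$, so the limit $\bar\theta$ of $\gamma$ is stationary. For small $t$, the function $\|g(\gamma(t))\|$ is nondecreasing. Hence

$$|h(\gamma(t))-h(\bar\theta)|\le\|g(\gamma(t))\|\int_0^t\|\gamma'\|.$$

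Since $\gamma$ has finite length, this contradicts the choice of $\gamma$. □

**Lemma 3.** *Let $Q$ be a bounded open box, and let $\psi:Q\times(0,1]\to\mathbb R^l$ be bounded and definable. For almost every $y\in Q$, all the maps $\psi(\cdot,1/k)$ are differentiable at $y$, and*

$$\liminf_{k\to\infty}\|\partial_y\psi(y,1/k)\|<\infty.$$

*Proof.* Differentiability almost everywhere follows from (O3). By (O1), each component of $\psi(\cdot,t)$ has a uniformly bounded number of monotone pieces on every line parallel to a coordinate axis. By Fubini's theorem, $\int_Q\|\partial_y\psi(y,t)\|\,\mathrm dy$ is bounded uniformly in $t$. Fatou's lemma completes the proof. □

**Lemma 4.** *For almost every $y$, there are a finite nonempty set $Z(y)\subset\mathbb R^M$ and a constant $C$ such that*

$$\operatorname{dist}(\Phi(\theta),Z(y))\le C\|g(\theta;y)\|\quad\text{for all }\theta\in\Omega. \tag{11}$$

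*Proof.* If $\mathcal V(y)$ is empty, then $\|g\|$ is bounded away from zero on $\Omega$, and (11) is trivial.

By (O3), the remaining labels are covered, up to a null set, by countably many bounded open boxes $Q$ with the following properties. On $Q$ we have $\mathcal V(y)=\{V_1(y),\dots,V_l(y)\}$ for definable $C^1$ functions $V_j$. Also, the least constant in Lemma 2, which is a definable function of $y$, is bounded on $Q$ by some $C_1$.

Fix such a box. For $y\in Q$ and $t>0$, define

$$Z(y)=\{y-\nabla V_j(y):\ 1\le j\le l\},$$

$$D(y,t)=\max\{\operatorname{dist}(\Phi(\theta),Z(y)):\ \theta\in\Omega,\ \|g(\theta;y)\|\le t\}.$$

Choose definably a maximizer $\gamma(y,t)$ and an index $j=j(y,t)$ for which

$$S(y,t):=h(\gamma(y,t);y)-V_j(y)$$

satisfies $|S|\le C_1t$. Then $\psi=(\gamma,S/t)$ is bounded and definable.

For fixed $t$ and almost every $y$, the index $j$ is locally constant and $\gamma$ is differentiable. Since $\nabla_yh=y-\Phi$, at such points

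$$\nabla_yS=(\partial_y\gamma)^\top g(\gamma;y)+\big(y-\nabla V_j(y)\big)-\Phi(\gamma).$$

Consequently,

$$\frac{D(y,t)}t\le\|\partial_y\gamma\|+\|\nabla_y(S/t)\|.$$

Lemma 3 gives $\liminf_{t\downarrow0}D(y,t)/t<\infty$ for almost every $y$. By (O1), this lower limit is a limit. As $D(y,\cdot)$ is bounded, we obtain $D(y,t)\le Ct$ for all $t>0$. Letting $t\downarrow\|g(\theta;y)\|$ proves (11). □

**Theorem 3.** *Suppose that Assumption 1 holds and use (R2). For almost every $y$, the following statements hold for every $R$, with some $\mu>0$ depending on $R$ and the data.*

*(a) At every nonstationary point of $\Omega$, $\ \Delta_\lambda\ge\mu\chi$.*

*(b) For $\epsilon\in(0,1)$, any trajectory spends time at most*

$$\mu^{-1}\Big(\max_\Omega h+2|\mathcal V(y)|\log(1/\epsilon)\Big)$$

*in the set $\{\theta\in\Omega:\chi(\theta)\ge\epsilon\}$.*

*(c) Along every trajectory that stays in $\Omega$, we have $g\to0$, and there are $h_\infty\in\mathcal V(y)$ and $\Phi_\infty$ with*

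$$h(\theta(t))-h_\infty=O(e^{-\mu t}),\qquad\|\Phi(\theta(t))-\Phi_\infty\|=O(e^{-\mu t/2}).$$

*Proof.* Take $y$ such that Lemma 4 holds for every integer radius, and hence for every radius. We claim that

$$\mu_0:=\inf\{\Delta_{\chi(\theta)}(\theta)/\chi(\theta):\ \theta\in\Omega,\ \chi(\theta)>0\}>0. \tag{12}$$

Suppose not, and select a curve $\gamma$ along which $\Delta_\chi/\chi\to0$. Since $\Delta_\chi\ge\|g\|^2/(\|F\|+1)$, we have $\|g\|=o(\sqrt\chi)$ along $\gamma$. The limit $\bar\theta$ of the curve is therefore stationary. Near this end of the curve, $\chi=|h-h(\bar\theta)|$ is positive and tends to zero. By (O1), we may reparametrize the curve so that

$$|h(\gamma(s))-h(\bar\theta)|=s^2.$$

Then $|g^\top\gamma'|=2s$ for small $s$.

Put $z(s)=\Phi(\gamma(s))-\Phi(\bar\theta)$. By (11), $\Phi(\bar\theta)\in Z(y)$. Since $Z(y)$ is finite, (11) also gives $\|z(s)\|\le C\|g\|=o(s)$. Each coordinate of $z'$ has a limit by (O1), so l'Hôpital's rule gives $z'\to0$. Similarly, $s\|\gamma'(s)\|$ has a limit, which is zero because $\gamma$ has finite length. Now (3), with $v=\gamma'$ and $\lambda=s^2$, yields

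$$\frac{\Delta_\chi}{\chi}\ge\frac4{\|z'\|^2+s^2\|\gamma'\|^2}\longrightarrow\infty.$$

This contradiction proves (12).

(a) If $\lambda\le\chi$, then $\Delta_\lambda\ge\Delta_\chi\ge\mu_0\chi$. Otherwise, (R2) gives $\Delta_\lambda=\lambda/\sigma>\chi/\sigma$. We may thus take $\mu=\min\{\mu_0,1/\sigma\}$.

(b) In $\Omega$ we have $\dot h\le-\mu\chi$, and $\chi$ depends only on the value of $h$. The bound follows by integrating $\mathrm dh/(\mu\chi)$ over the levels in $[0,\max_\Omega h]$ at which $\chi\ge\epsilon$.

(c) We may assume that the trajectory never reaches a stationary point. By (b), the limit $h_\infty$ of the loss belongs to $\mathcal V(y)$. Eventually $\chi=h-h_\infty$, which gives the first rate. From then on, Lemma 1 and (a) give

$$\|\dot\Phi\|\le\sqrt{\Delta_\lambda}\le\frac{-\dot h}{\sqrt{\mu(h-h_\infty)}}.$$

The remaining length of the output curve is therefore at most $2\sqrt{(h-h_\infty)/\mu}$, which gives the second rate.

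Finally, $F$ and $\lambda$ are bounded on $\Omega$, so $\int\|g\|^2\,\mathrm dt\le C\int\Delta_\lambda\,\mathrm dt<\infty$. The speed is bounded, so $g(\theta(t))$ is uniformly continuous. Hence $g\to0$. □

**Remark 2.** Theorem 3 applies almost surely whenever the labels contain noise with a joint density. It does not assert that $h_\infty$ is the global minimum, or that the parameters converge when $h_\infty>0$.

## IV. Local convergence analysis without an error bound

### A. Exact asymptotics

In this subsection we allow general losses of the kind used in [1, Section IV], for which the FIM equals the generalized Gauss–Newton matrix.

**Assumption 2.**

*(a) The objective is $h=\ell\circ\Phi$. At some point $z^*$ we have $\nabla\ell(z^*)=0$ and $\nabla^2\ell(z^*)\succ0$, and $\nabla^2\ell$ is Lipschitz near $z^*$. In (2), $g=J^\top\nabla\ell(\Phi)$ and $F=J^\top HJ$, where $H=\nabla^2\ell(\Phi)$.*

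*(b) Put $G=\Phi-z^*$. There are $c_1,c_2>0$ such that, at points of $\Omega$ with sufficiently small $\rho>0$, the damping is locally Lipschitz and $c_1\rho^2\le\lambda\le c_2\rho^2$.*

For the square loss, (R1) satisfies (b), and so does (R2) by Corollary 1. For a general loss one may take $\lambda=\|\nabla\ell(\Phi)\|^2$, which is the square of the damping in [1, Algorithm 2]. Nothing is assumed about the rank of $J$ or the shape of the solution set.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. There are $r_0>0$ and a nondecreasing function $W$, with $W(r)\to0$ as $r\downarrow0$, such that the following holds. If $\|\theta_0\|\le R-1$ and $0<\rho_0:=\rho(\theta_0)\le r_0$, then the trajectory from $\theta_0$ stays in $\Omega$ and converges to a point $\theta^*$ with $G(\theta^*)=0$. For all $t\ge0$,*

$$\|e^tG(\theta(t))-G(\theta_0)\|\le3W(\rho_0)\rho_0,\qquad\|\theta(t)-\theta^*\|\le2W(\rho(t)). \tag{13}$$

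*Moreover, $e^tG(\theta(t))$ has a nonzero limit. If $f$ is analytic, then $W(r)=O(r^\beta)$ for some $\beta>0$, so the parameters also converge exponentially.*

*Proof.* The velocity $d$ in (2) minimizes

$$q(v)=(\tilde G+Jv)^\top H(\tilde G+Jv)+\lambda\|v\|^2,$$

where $\tilde G=H^{-1}\nabla\ell(\Phi)=G+O(\rho^2)$.

Let $\omega$ be the function of Theorem 1 for the square loss with label vector $z^*$. By (4), some $v$ satisfies

$$\|G+Jv\|^2+\sigma\rho^2\|v\|^2\le\rho^2\omega(\rho)^2.$$

The upper bounds on $H$ and $\lambda$ give $q(d)\le q(v)\le C\rho^2(\omega(\rho)+\rho)^2$. Their lower bounds then give a constant $C_2$ such that, for small $\rho$,

$$\|G+Jd\|+\rho\|d\|\le\rho\,\tilde\omega(\rho),\qquad\tilde\omega(r):=C_2(\omega(r)+r). \tag{14}$$

Define $W(r)=\int_0^r\tilde\omega(s)\,\mathrm ds/s$. Theorem 1 and Corollary 1 give the stated properties of $W$. Choose $r_0$ so that (14) holds for $\rho\le r_0$, $\tilde\omega\le1/2$ on $(0,r_0]$, and $W(r_0)\le1/4$.

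While the trajectory is in $\Omega$, (14) implies

$$-\tfrac32\le\frac{\mathrm d}{\mathrm dt}\log\rho\le-\tfrac12.$$

In particular, $\rho$ decreases and stays positive. A change of variables gives, for $t\le T$,

$$\int_t^T\|\dot\theta\|\,\mathrm d\tau\le\int_t^T\tilde\omega(\rho(\tau))\,\mathrm d\tau\le2W(\rho(t))\le\tfrac12. \tag{15}$$

The trajectory therefore never reaches the boundary of $\Omega$. It has finite length, and $\rho\to0$. This proves convergence and the second inequality in (13).

Let $Y(t)=e^tG(\theta(t))$. By (14), $\|\dot Y\|\le\tilde\omega(\rho)\|Y\|$. Gronwall's inequality and (15) yield

$$\int_0^\infty\|\dot Y\|\,\mathrm dt\le\rho_0\big(e^{2W(\rho_0)}-1\big)\le3W(\rho_0)\rho_0. \tag{16}$$

This proves the first inequality in (13). It also shows that $Y$ converges to a vector of norm at least $\rho_0/4$. □

**Remark 3.** A flow can always be accelerated by rescaling time, but (13) cannot be obtained from the gradient flow in this way. Take $G(a,z)=(z,a^2)$ and $z_0=a_0^2>0$. Along the gradient flow, $z$ decays exponentially and $a^2$ decays like $1/t$. The residual thus turns through the angle $\pi/4$, however close to the solution it starts. In (13), the turning angle tends to zero with $\rho_0$.

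### B. A batch of fixed size

The next lemma shows that finitely many samples control an entire analytic family of functions, even near parameters at which the functions vanish identically.

**Lemma 5.** *Let $U(x,\xi)$ be a real-analytic vector-valued map on $\mathbb R^{n_x}\times\mathbb R^l$. Let $\Xi\subset\mathbb R^l$ be a compact semialgebraic set of dimension $k$, and let $b>k$. For almost every $(x_1,\dots,x_b)\in X^b$, there is $\kappa$ such that*

$$\sup_{x\in X}\|U(x,\xi)\|\le\kappa\max_{i\le b}\|U(x_i,\xi)\|\quad\text{for all }\xi\in\Xi.$$

*Proof.* We may treat the components separately, so let $U$ be scalar. By compactness, it suffices to work near a point $\xi_0\in\Xi$.

The ring of analytic germs at $\xi_0$ is Noetherian. Hence the ideal generated by all germs $\partial_x^\alpha U(x,\cdot)$, with $x\in X$ and $\alpha$ a multi-index, is generated by finitely many of them. Denote these by $c_j=\partial_x^{\alpha_j}U(x^j,\cdot)$, and write $c=(c_j)_j$.

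Fix $\bar x\in X$. By Taylor expansion in $x$, the germ of $U$ at $(\bar x,\xi_0)$ belongs to the ideal generated by the $c_j$, modulo every power of the maximal ideal. Krull's intersection theorem then gives a local representation

$$U(x,\xi)=\sum_jc_j(\xi)a_j(x,\xi) \tag{17}$$

with analytic $a_j$. Cover $X$ by finitely many small open balls centered in $X$, and choose a small closed ball $B$ about $\xi_0$, so that such a representation holds near the closure of each product. The union $O$ of the covering balls is open and connected.

Let $\Gamma$ be the closure of

$$\Gamma_0=\{(\xi,\,c(\xi)/\|c(\xi)\|):\ \xi\in\Xi\cap B,\ c(\xi)\ne0\}.$$

It is compact, definable in $\mathbb R_{\rm an}$, and of dimension at most $k$. For $(\xi,w)\in\Gamma$, define on each covering ball

$$A(x;\xi,w)=\sum_jw_ja_j(x,\xi).$$

On $\Gamma_0$ this equals $U(x,\xi)/\|c(\xi)\|$. By continuity, the definitions agree on overlaps for all $(\xi,w)\in\Gamma$, and $\partial_x^{\alpha_j}A(x^j;\xi,w)=w_j$. Since $\|w\|=1$, the analytic function $A(\cdot;\xi,w)$ is not identically zero on $O$. Its zero set therefore has dimension at most $n_x-1$.

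By (O4), the set of $(\xi,w,x_1,\dots,x_b)\in\Gamma\times X^b$ with $A(x_i;\xi,w)=0$ for all $i$ has dimension at most

$$k+b(n_x-1)<bn_x.$$

Its projection to $X^b$ is thus a null set. For any sample outside this projection, $\max_i|A(x_i;\cdot)|$ is continuous and positive on the compact set $\Gamma$, while $|A|$ is bounded on $X\times\Gamma$. Multiplying by $\|c(\xi)\|$ proves the claim when $c(\xi)\ne0$. When $c(\xi)=0$, both sides vanish by (17). □

We return to the square loss. For a target function $f^\circ$, write $E(\theta)=f(\cdot,\theta)-f^\circ$, and let $\|\cdot\|_\infty$ denote the supremum norm on $X$.

**Theorem 5.** *Let $f$ and $f^\circ$ be real-analytic. Draw $N\ge2n+1$ independent inputs from a distribution with a density on $X$, and set $y_i=f^\circ(x_i)$. Almost surely, the following statements hold, with constants depending on the sample.*

*(a) There is $\kappa$ such that, for all $\theta\in\Omega$, $\tau\in\mathbb R$ and $v\in\mathbb R^n$,*

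$$\|\tau E(\theta)+\partial_\theta f(\cdot,\theta)v\|_\infty\le\kappa\|\tau G(\theta)+J(\theta)v\|. \tag{18}$$

*In particular, the population FIM is at most $\kappa^2F(\theta)$ throughout $\Omega$.*

*(b) There are $C,\beta>0$ with the following property. Run (2) on this batch with (R1) or (R2). If $\|\theta_0\|\le R-1$ and $\|E(\theta_0)\|_\infty$ is sufficiently small, then*

$$\|e^tE(\theta(t))-E(\theta_0)\|_\infty\le C\|E(\theta_0)\|_\infty^{1+\beta}\quad\text{for all }t\ge0,$$

*and the limit satisfies $f(\cdot,\theta^*)=f^\circ$ on $X$.*

*Proof.* By homogeneity, it suffices to prove (18) when $\tau^2+\|v\|^2=1$. The parameter $\xi=(\theta,\tau,v)$ then ranges over a compact semialgebraic set of dimension $2n$, so Lemma 5 gives (a).

If $\rho_0=0$, part (b) follows from (18) with $v=0$. Otherwise, take $\tau=1$ and $v=\dot\theta$ in (18) to obtain

$$\Big\|\frac{\mathrm d}{\mathrm dt}\big(e^tE(\theta(t))\big)\Big\|_\infty\le\kappa\|\dot Y(t)\|.$$

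Now apply (16), together with $W(r)=O(r^\beta)$ and $\rho_0\le\|E(\theta_0)\|_\infty$. □

## V. Sharpness and discrete steps

Throughout this section the loss is the square loss.

### A. The damping exponent and the exceptional labels

Under an error bound, a whole interval of damping exponents gives the same rate [3]. On singular models only one exponent works in general.

**Proposition 1.** *Let $\lambda=\sigma\rho^\alpha$ with $\alpha\ge0$.*

*(a) If $\alpha<2$, there is a polynomial model on which the flow converges only polynomially fast to a zero-residual solution.*

*(b) If $\alpha>2$, there is a polynomial model with $G(0)=0$ such that, for every $R$, some trajectories starting arbitrarily close to $0$ leave $\Omega$.*

*Proof.* (a) Let $G(\theta)=\theta^p$, with $p$ so large that $\beta:=p(2-\alpha)-2>0$. For $\theta>0$ we have $0>\dot\theta\ge-(p/\sigma)\theta^{1+\beta}$. Hence $\theta(t)\to0$, but $\theta(t)\ge c(1+t)^{-1/\beta}$ for some $c>0$.

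(b) Let $G(a,z)=(a^p,a^{p+1}z)$ with $p(\alpha/2-1)>1$. The vector $v=(-a,z)/p$ satisfies $G+Jv=0$. By (4), $\sin\varphi\le C\rho^{\alpha/2-1}$ on $\Omega$.

Fix any small $z_0\ne0$, and suppose that the trajectory from $(a_0,z_0)$ stays in $\Omega$. For small $a_0>0$, (6) gives $0<\rho(t)\le\rho_0e^{-t/2}$ and

$$\int_0^\infty\|\dot u\|\,\mathrm dt=O(\rho_0^{\alpha/2-1})=o(a_0)\quad\text{as }a_0\downarrow0.$$

On the other hand, $a(t)$ stays positive and tends to zero. The unit vector $u$, which is proportional to $(1,az)$, therefore tends to $(1,0)$. It turns through an angle of at least $\arctan(a_0|z_0|)$, which is a contradiction for small $a_0$. □

For the exponent $\alpha=1$ used in [1], part (a) already applies to $G(\theta)=\theta^3$.

The null set in Theorem 3 cannot be omitted either. For $\Phi(\theta)=(\theta,\theta^2)$ and $y=(0,1/2)$, we have $h=1/8+\theta^4/2$ and $F\ge1$. Hence $|\dot\theta|\le2|\theta|^3$ for every damping, and the convergence is not exponential.

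### B. The discrete NGM

With exact evaluations, the ratio test in [1, Algorithm 1] accepts the step $\theta_{k+1}=\theta_k+d_{\lambda_k}$ when

$$h(\theta_k)-h(\theta_{k+1})\ge\frac\eta2\Delta_{\lambda_k}(\theta_k), \tag{19}$$

where $\eta\in(0,1)$ is fixed. We count only accepted steps. Corollary 1 gives a rate for this method on every model.

**Proposition 2.** *Suppose that Assumption 1 holds. Let the iterates lie in $\Omega$ and satisfy (19) with $0<\lambda_k\le\bar\sigma\rho_k$. If $\rho_0$ is sufficiently small, then $h(\theta_k)=o(k^{-2})$.*

*Proof.* Fix $A>0$. Corollary 1 with $\sigma=A$ gives $\Delta_{A\rho^2}\ge\rho^2/2$ for small $\rho$. For small $\rho_k$ we also have $A\rho_k^2\le\bar\sigma\rho_k$. The monotonicity of $\Delta_\lambda$ and of $\lambda\Delta_\lambda$ then gives

$$\Delta_{\lambda_k}\ge\Delta_{\bar\sigma\rho_k}\ge\frac{A\rho_k^3}{2\bar\sigma}.$$

By (19),

$$\frac1{\rho_{k+1}}-\frac1{\rho_k}\ge\frac{\rho_k^2-\rho_{k+1}^2}{2\rho_k^3}\ge\frac{\eta A}{4\bar\sigma}.$$

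Taking $A=1$ shows that $\rho_k\to0$. The inequality therefore holds eventually for every $A$, so $k\rho_k\to0$. □

Related rates for prox-linear methods can be derived from the Kurdyka–Łojasiewicz inequality; compare [28]. For $G=\theta^p$ with $p\ge3$, the damping $\lambda_k=\bar\sigma\rho_k$ gives a loss of order $k^{-2p/(p-2)}$, so the exponent $2$ cannot be raised. Gradient descent with a small constant step gives $k^{-p/(p-1)}$ on the same problem.

No choice of the damping recovers the exponential rate of the flow on all models.

**Proposition 3.** *Let $G(a,z)=(z-a^2,a^p)$ with an integer $p\ge3$. There is an open set of initial points, with $0$ in its closure, from which every sequence satisfying (19), with arbitrary $\lambda_k>0$, obeys*

$$h(\theta_k)\ge c\,(k+1)^{-4p/(p-2)}$$

*for some $c>0$.*

*Proof.* Put $\xi=a-(34/\eta)\sqrt\rho$. Consider the initial points with $\xi>0$ and $\rho$ sufficiently small. They form an open set containing $(a,a^2)$ for all small $a>0$. Since $\rho$ decreases and $|a|\le\rho^{1/p}$, the coordinate $a$ stays small. In particular, $\|F\|\le2$ and $\rho\le1$ throughout.

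Consider one step from a point with $\xi>0$, so that $a>0$. Let $\delta$ be the change in $a$, and mark the new values with a plus sign. The first component of $G_+$ is $(G+Jd_\lambda)_1-\delta^2$. Hence (4) and $\rho_+\le\rho$ give $\delta^2\le2\rho$. Also $|\delta|\le\|g\|/\lambda\le\sqrt2\rho/\lambda$. Together,

$$|\delta|\le\sqrt{2\rho}\,\min\{1,1/\lambda\}\le\frac{3\sqrt{2\rho}}{2+\lambda}. \tag{20}$$

Suppose first that $|z-a^2|\ge a^p$. The second component of $g$ is $z-a^2$, so $\Delta_\lambda\ge\rho^2/(2(2+\lambda))$. By (19) and the inequality $(1-s)^{1/4}\le1-s/4$,

$$\sqrt\rho-\sqrt{\rho_+}\ge\frac{\eta\sqrt\rho}{8(2+\lambda)}.$$

Since $24\sqrt2<34$, this and (20) give $\xi_+\ge\xi$.

Otherwise, $\rho\le2a^p$. As $a$ is small, $a\le2\xi$, and

$$\xi-\xi_+\le|\delta|\le2a^{p/2}\le\min\{\xi/2,\ 2(2\xi)^{p/2}\}.$$

In both cases $\xi_+>0$. With $\beta=p/2-1$, the mean value theorem bounds $\xi_+^{-\beta}-\xi^{-\beta}$ above by a constant depending only on $p$. Thus $a_k\ge\xi_k\ge c'(k+1)^{-1/\beta}$. The claim follows from $h\ge a^{2p}/2$. □

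## VI. Conclusion

The PL inequality, which must be assumed in the Euclidean metric, holds automatically in the damped Fisher metric. It holds at zero loss for all data, and at every critical level for almost all labels. Near any zero-residual solution, however singular, the outputs of the natural gradient flow behave to first order as they do in a full-rank linear model. Among power laws, this requires damping by the square of the residual norm, and for analytic models a batch of $2n+1$ samples suffices.

By Proposition 3, the slow convergence of the ratio-tested NGM at singularities can be caused by the discretization alone. Our constants come from finiteness theorems and are not explicit. Estimating $C_*$ for concrete architectures remains open.
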